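\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\x}{\boldsymbol{x}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\q}{\boldsymbol{q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rmax}{\rho_{max}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{\LARGE\bf A Short Proof of a Theorem on Event-triggered\\
Feedback Control for Signal Temporal Logic Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the theorem of Lindemann, Maity,
Baras, and Dimarogonas that an event-triggered prescribed performance
controller satisfies an always or eventually task in signal temporal logic.
As in their work, the system is control-affine, with unknown drift, bounded
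noise, and an input matrix of full row rank. The robustness function is
continuously differentiable and concave, and it is positive on a bounded
nonempty set. The proof uses no Lyapunov function, no Gr\"onwall inequality,
and no comparison with the continuous controller. It covers all triggering
thresholds whose boxes fit into the funnel and that do not shrink to zero at
an interior point. The latter condition, left implicit in the original, is
necessary. The original bound on the input error is not needed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Temporal logics allow a designer to state what a robot has to do and by
when. Signal temporal logic (STL) \cite{maler} does so for continuous-time
signals, and its space robustness \cite{donze} measures by how much a task
is met. Lindemann, Verginis, and Dimarogonas \cite{lvd} obtained a feedback
law by confining this measure to a funnel, in the manner of prescribed
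performance control \cite{bech} and funnel control \cite{irs}. Their law
needs no abstraction of the dynamics, but it reads the state at every
instant. Event-triggered control \cite{tabuada} updates the input only at
isolated times. Lindemann, Maity, Baras, and Dimarogonas \cite{lmbd}
combined the two ideas. Their main theorem states that the funnel law still
satisfies the task when it is held constant until the state or the clock
has moved by a threshold.

The proof in \cite{lmbd}, which is the only one known to us, compares the
held input with the continuous one. It analyzes the continuous closed loop
with a Lyapunov function, drawing on \cite{lvd}, and estimates inter-event
times with the Gr\"onwall--Bellman inequality. It then repeats the Lyapunov
analysis with the input error as a perturbation, and derives thresholds from
Lipschitz constants of the feedback so that this error stays below a
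tolerance. Related results concern other controllers. Lanza et al.\
\cite{lanza} design a sampled funnel controller from bounds on the dynamics.
Bahati, Ong, and Ames \cite{bahati} add a gradient term to a barrier
function controller and show that, under fast sampling, its held value still
points inward at the boundary. Schaa and Berger \cite{schaa} trigger a
funnel controller on the input error and compensate for that error with an
auxiliary state.

This paper proves the theorem of \cite{lmbd}, under the same assumptions on
the system and the task, without any such comparison. Each threshold defines
a box in state and time, and the triggering rule keeps the solution in that
box. If the boxes lie in the funnel, then so does the solution, and it only
remains to show that events do not accumulate. The key observation is that a
box which fits into the funnel and is based near its boundary must be small.
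On a small box the large held input points inward, so the samples cannot
converge to the boundary. Accumulation in the interior is impossible unless
the thresholds themselves shrink to zero there, a choice that any version of
the theorem must exclude. The sign computation is the usual high-gain
argument, in a sampled form close to that of \cite{bahati}. What we add is
that containment of the boxes already makes the sampling fast enough for it.

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:problem}
states the problem. The theorem and its complete proof are in
Section~\ref{sec:synthesis}. Section~\ref{sec:thresholds} treats the
thresholds of \cite{lmbd} and obtains a uniform minimum inter-event time for
two explicit rules. Section~\ref{sec:conclusion} concludes.

\section{Notation and Preliminaries}
\label{sec:prelim}

Vectors are bold, $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and
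the maximum norm, and
$B_\delta(\x'):=\{\x\in\R^n \mid \|\x-\x'\|_\infty\le\delta\}$. The system is
\begin{equation}\label{eq:system}
\dot\x=f(\x)+g(\x)\uu+\w(t),
\end{equation}
with state $\x\in\R^n$, input $\uu\in\R^m$, and noise $\w(t)$ in a bounded
set $\mathcal W$. The controller knows neither $f$ nor $\mathcal W$.

\begin{assumption}\label{ass:system}
The maps $f$ and $g$ are locally Lipschitz, $\w$ is piecewise continuous,
and $g(\x)g(\x)^T$ is positive definite for every $\x$.
\end{assumption}

The only result that we quote is the basic existence theorem
\cite[Theorem~54 and Proposition~C.3.6]{sontag}: for a constant input and
any initial condition, \eqref{eq:system} has a unique maximal forward
solution, which leaves every compact set if its interval of existence is
bounded.

\subsection{Signal Temporal Logic (STL)}

A predicate $\mu$ has a continuously differentiable function $h:\R^n\to\R$
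and is true at $\x$ if $h(\x)\ge0$. Let $\psi$ be a conjunction of
predicates and negated predicates. A signal $\x:\R_{\ge0}\to\R^n$ satisfies
$G_{[a,b]}\psi$ if $\psi$ is true at $\x(t)$ for all $t\in[a,b]$, and it
satisfies $F_{[a,b]}\psi$ if this holds for some $t\in[a,b]$. Here
$0\le a\le b\le\infty$, and satisfaction of $\phi$ is written
$(\x,0)\models\phi$. Robustness is given by $\rho^\mu:=h$,
$\rho^{\neg\mu}:=-h$, and
\begin{align*}
\rho^{G_{[a,b]}\psi}(\x,0)&:=\inf_{t\in[a,b]}\rho^\psi(\x(t)),\\
\rho^{F_{[a,b]}\psi}(\x,0)&:=\sup_{t\in[a,b]}\rho^\psi(\x(t)).
\end{align*}
Conjunctions are treated in Assumption~\ref{ass:smooth} below.

\subsection{Event-Triggered Control}

An event-triggered input is recomputed at times $0=t_0<t_1<\cdots$ and is
constant in between. We call $[t_i,t_{i+1}]$ a \emph{hold interval}.
\emph{Zeno behavior} means that $\sup_i t_i<\infty$.

\subsection{Prescribed Performance Control (PPC)}

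The width of the funnel is
$\gamma(t):=(\gamma_0-\gamma_\infty)e^{-lt}+\gamma_\infty$, where
$\gamma_0\ge\gamma_\infty>0$ and $l\ge0$. Thus $\gamma$ is non-increasing
with values in $[\gamma_\infty,\gamma_0]$, and $\dot\gamma$ is bounded.
Errors are transformed by $S(\xi):=\ln\big(-(1+\xi)/\xi\big)$, an increasing
diffeomorphism from $(-1,0)$ onto $\R$.

\section{Problem Definition}
\label{sec:problem}

The task is $\phi=G_{[a,b]}\psi$ or $\phi=F_{[a,b]}\psi$, and we abbreviate
$\rho:=\rho^\psi$. The following assumptions are those of \cite{lmbd}.

\begin{assumption}\label{ass:smooth}
For some $\eta>0$, conjunctions are evaluated by
$\rho^{\psi_1\wedge\psi_2}:=-\frac1\eta
\ln\big(e^{-\eta\rho^{\psi_1}}+e^{-\eta\rho^{\psi_2}}\big)$.
\end{assumption}

This expression is at most $\min(\rho^{\psi_1},\rho^{\psi_2})$. Hence $\psi$
is true wherever $\rho>0$. Moreover, $\rho$ is continuously differentiable.

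\begin{assumption}\label{ass:concave}
The function $\rho$ is concave, and the set $\{\x\mid\rho(\x)>0\}$ is
bounded.
\end{assumption}

\begin{assumption}\label{ass:opt}
$\rho_{opt}:=\sup_{\x}\rho(\x)>0$.
\end{assumption}

The parameters are also chosen as in \cite{lmbd}. Let $t_*=a$ for an always
task and $t_*\in[a,b]$ for an eventually task, and let
\begin{subequations}\label{eq:param}
\begin{align}
&\max\big(0,\rho(\x(0))\big)<\rmax<\rho_{opt},\quad 0<r<\rmax,\\
&\gamma_0>\rmax-\rho(\x(0)),\\
&\gamma_0\le\rmax-r\quad\text{if } t_*=0,\\
&0<\gamma_\infty\le\min(\gamma_0,\rmax-r),\\
&l=\frac1{t_*}\ln\frac{\gamma_0-\gamma_\infty}{\rmax-r-\gamma_\infty}
\quad\text{if }\gamma_0>\rmax-r.\label{eq:l}
\end{align}
\end{subequations}
Formula \eqref{eq:l} presupposes $\gamma_\infty<\rmax-r$ and gives
$\gamma(t_*)=\rmax-r$. If $\gamma_0\le\rmax-r$, any $l\ge0$ is allowed. In
both cases,
\begin{equation}\label{eq:deadline}
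\rmax-\gamma(t)\ge r\qquad\text{for all }t\ge t_*.
\end{equation}
Put $\xi(\x,t):=(\rho(\x)-\rmax)/\gamma(t)$. The \emph{funnel} is
\begin{equation*}
\Omega:=\{(\x,t)\in\R^n\times\R_{\ge0}\mid -1<\xi(\x,t)<0\},
\end{equation*}
that is, the set where $\rmax-\gamma(t)<\rho(\x)<\rmax$. It contains
$(\x(0),0)$ by \eqref{eq:param}. On $\Omega$ we set $\epsilon:=S(\xi)$.
Along a solution we write $\xi(t)$ and $\epsilon(t)$, as well as
$\x_i:=\x(t_i)$ and $\epsilon_i:=\epsilon(t_i)$.

\begin{problem}
Find an event-triggered input under which the solution of \eqref{eq:system}
exists for all $t\ge0$ and satisfies $0<r\le\rho^\phi(\x,0)\le\rmax$ and
$(\x,0)\models\phi$.
\end{problem}

\section{Control Synthesis}
\label{sec:synthesis}

Let $\q(\x):=g(\x)^T\nabla\rho(\x)$ and
$\uu(\x,t):=-\epsilon(\x,t)\q(\x)$. The controller of \cite{lmbd} applies
\begin{equation}\label{eq:control}
\hat\uu(t):=\uu(\x_i,t_i)=-\epsilon_i\q(\x_i),\qquad t\in[t_i,t_{i+1}).
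\end{equation}
Given a threshold $\delta_i>0$, the next event is at
\begin{equation}\label{eq:trigger}
t_{i+1}:=\inf\{t>t_i\mid(\x(t),t)\notin Q_i\},
\end{equation}
where $Q_i:=B_{\delta_i}(\x_i)\times[t_i,t_i+\delta_i]$. In other words, an
event occurs as soon as $\|\x(t)-\x_i\|_\infty>\delta_i$ or
$t-t_i>\delta_i$. We consider two conditions on the thresholds.
\begin{itemize}
\item[(T1)] $Q_i\subset\Omega$ for every $i$.
\item[(T2)] There is no subsequence along which $\delta_i\to0$ and
$(\x_i,t_i)$ converges to a point of $\Omega$.
\end{itemize}
Condition (T2) holds whenever $\delta_i\ge\Delta(\x_i,t_i)$ for a continuous
positive function $\Delta$ on $\Omega$. In particular, both conditions hold
if $\delta_i$ is half the distance, in the maximum norm, from $(\x_i,t_i)$
to the nonempty closed set $(\R^n\times\R_{\ge0})\setminus\Omega$. Such
thresholds therefore exist and need no knowledge of $f$ or $\mathcal W$.

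\begin{theorem}[Main Result]\label{thm:main}
Let Assumptions \ref{ass:system}--\ref{ass:opt} and \eqref{eq:param} hold,
and apply \eqref{eq:control}--\eqref{eq:trigger} to \eqref{eq:system} with
thresholds satisfying (T1). Then $t_i\to\infty$ if and only if (T2) holds.
In that case the solution exists and lies in $\Omega$ for all $t\ge0$, and
\begin{equation*}
0<r\le\rho^\phi(\x,0)\le\rmax,\qquad(\x,0)\models\phi.
\end{equation*}
\end{theorem}

The proof has three steps, all under the hypotheses of the theorem.
Lemma~\ref{lem:set} records what concavity is needed for,
Lemma~\ref{lem:box} reads the funnel constraint off the triggering rule, and
Lemma~\ref{lem:inward} shows that the boundary repels the samples.

The state component of every point of $\Omega$ lies in
$X:=\{\x\mid\rmax-\gamma_0\le\rho(\x)\le\rmax\}$. The first lemma is already
used in \cite{lvd,lmbd}.

\begin{lemma}\label{lem:set}
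The set $X$ is compact, and neither $\nabla\rho$ nor $\q$ vanishes on it.
\end{lemma}

\begin{proof}
Pick $\bar\x$ with $\rho(\bar\x)>0$. By concavity, $(1-s)\bar\x+sX$ lies in
the bounded set $\{\rho>0\}$ for small $s>0$. So the closed set $X$ is
bounded. A critical point of a concave function is a global maximizer,
whereas $\rho<\rho_{opt}$ on $X$. Finally, $g^T$ is injective by
Assumption~\ref{ass:system}.
\end{proof}

\begin{lemma}\label{lem:box}
All $t_i$ are well defined, $(\x(t),t)\in Q_i\subset\Omega$ for
$t\in[t_i,t_{i+1}]$, and
\begin{equation}\label{eq:exit}
\max\big(\|\x_{i+1}-\x_i\|_\infty,\;t_{i+1}-t_i\big)=\delta_i.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $(\x_i,t_i)\in\Omega$, as is the case for $i=0$. The solution
with the constant input \eqref{eq:control} exists until its graph has left
the compact box $Q_i$. By continuity, the graph stays in $Q_i$ up to and
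including the exit time $t_{i+1}$, and \eqref{eq:exit} holds. By (T1),
$(\x_{i+1},t_{i+1})\in\Omega$, and the construction continues.
\end{proof}

\begin{lemma}\label{lem:inward}
There is a constant $E\ge0$, independent of the noise signal and of the
thresholds, such that $|\epsilon(t)|$ is decreasing on every hold interval
with $|\epsilon_i|>E$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of hold intervals, possibly of different
solutions and again indexed by $i$, on which $|\epsilon(t)|$ is not
decreasing although $|\epsilon_i|\to\infty$. Passing to a subsequence, we
may assume that all $\epsilon_i$ have the same sign, that
$\x_i\to\x^*\in X$, and that $\gamma(t_i)\to\gamma^*>0$. Then $\xi(t_i)$
tends to $-1$ or to $0$, so $\rho(\x^*)$ is an endpoint of
$I:=[\rmax-\gamma^*,\rmax]$.

\emph{The boxes shrink.} If $\delta_i\ge\delta>0$ infinitely often, then
(T1) gives in the limit $\rho(\x)\in I$ whenever
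$\|\x-\x^*\|_\infty<\delta$. This makes $\x^*$ a local extremum of $\rho$,
contrary to Lemma~\ref{lem:set}. Hence $\delta_i\to0$.

\emph{The input points inward.} It follows that $\x(t)\to\x^*$ and
$\gamma(t)\to\gamma^*$ uniformly for $t\in[t_i,t_{i+1}]$. For large $i$,
therefore, $\epsilon(t)$ has the sign of $\epsilon_i$ on the whole interval.
Except at the finitely many jumps of $\w$ in the interval,
\begin{equation*}
\gamma\dot\xi=\big[\nabla\rho^T(f+\w)-\xi\dot\gamma\big]
-\epsilon_i\,\q(\x(t))^T\q(\x_i).
\end{equation*}
The bracket is bounded because $\x(t)\in X$, and
$\q(\x(t))^T\q(\x_i)\to\|\q(\x^*)\|^2>0$ uniformly. So for large $i$ the
sign of $\dot\xi$, and with it that of $\dot\epsilon$, is opposite to the
sign of $\epsilon_i$. Then $|\epsilon(t)|$ is decreasing, a contradiction.
\end{proof}

\emph{Proof of Theorem~\ref{thm:main}:}
If $t_i\to\infty$, then (T2) holds vacuously. Conversely, suppose that
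$t_i\to T<\infty$. By Lemma~\ref{lem:inward}, $|\epsilon_i|$ does not tend
to infinity, since it would then eventually be decreasing. Hence
$\epsilon_i$ and $\x_i$ converge along some subsequence. Along it,
$(\x_i,t_i)$ converges to a point of $\Omega$ and the inputs
\eqref{eq:control} are bounded. As $\x(t)\in X$, there is $M\ge1$ with
$\|\dot\x\|_\infty\le M$ on the corresponding hold intervals. Now
\eqref{eq:exit} gives
\begin{equation*}
\delta_i\le M(t_{i+1}-t_i)\to0
\end{equation*}
along the subsequence, so (T2) fails.

Thus (T2) implies $t_i\to\infty$, and by Lemma~\ref{lem:box} the solution
then lies in $\Omega$ for all $t\ge0$. So $\rho(\x(t))<\rmax$ for all $t$,
and \eqref{eq:deadline} gives $\rho(\x(t))>r>0$ for $t\ge t_*$. These times
include all of $[a,b]$ for an always task, and the point $t_*\in[a,b]$ for
an eventually task. Both remaining claims follow. \hfill$\blacksquare$

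\section{Triggering Thresholds}
\label{sec:thresholds}

The thresholds used in \cite{lmbd} are
\begin{equation}\label{eq:original}
\delta_i=\min\big(\delta_u/L_i,\;\delta_{i,\x},\;\delta_{i,t}\big).
\end{equation}
Here $\delta_u>0$ is a tolerance for the input error, the positive numbers
$\delta_{i,\x}$ and $\delta_{i,t}$ are such that
$B_{\delta_{i,\x}}(\x_i)\times[t_i,t_i+\delta_{i,t}]\subset\Omega$, and
$L_i$ is the Lipschitz constant of $\uu$ on this box in the maximum norm.
Every such choice satisfies (T1), so Theorem~\ref{thm:main} applies to it.
The term $\delta_u/L_i$ plays no role in the proof.

\begin{remark}\label{rem:T2}
Condition (T2) is not stated in \cite{lmbd}, where the sizes of the boxes
are left free. Some condition is needed, because
$\delta_{i,t}\le2^{-i}$ forces $t_i<2$ for all $i$. By
Theorem~\ref{thm:main}, (T2) removes exactly those choices in
\eqref{eq:original} that produce Zeno behavior, for which the controller
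defines no signal on $\R_{\ge0}$. It therefore costs no generality.
\end{remark}

We finish with two explicit rules, one of which realizes
\eqref{eq:original} for an arbitrary $\delta_u$. Define the margin
$d:=\min(1+\xi,-\xi)$. It is positive exactly on $\Omega$, where it equals
$1/(1+e^{|\epsilon|})$. Let $Y$ be a closed cube containing $B_1(\x)$ for
all $\x\in X$. The partial derivatives of $\xi$ are bounded on
$Y\times\R_{\ge0}$, so $\xi$ and $d$ have a Lipschitz constant $L\ge1$ there
in the maximum norm. Put $d_i:=d(\x_i,t_i)$ and
$\bar\delta_i:=d_i/(2L)$. Since $\bar\delta_i\le1$,
\begin{equation}\label{eq:half}
d\ge d_i/2\quad\text{on }
B_{\bar\delta_i}(\x_i)\times[t_i,t_i+\bar\delta_i].
\end{equation}

\begin{corollary}\label{cor:dwell}
Let Assumptions \ref{ass:system}--\ref{ass:opt} and \eqref{eq:param} hold.
Suppose that either
\begin{itemize}
\item[(a)] $\delta_i=\bar\delta_i$, or
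\item[(b)] $\nabla\rho$ is locally Lipschitz, as is also taken for granted
in \cite{lmbd} to define \eqref{eq:original}, and $\delta_i$ is given by
\eqref{eq:original} with any $\delta_u>0$, with
$\delta_{i,\x}=\delta_{i,t}=\bar\delta_i$, and with the least Lipschitz
constant $L_i$.
\end{itemize}
Then (T1) and (T2) hold, $\epsilon(t)$ and $\hat\uu(t)$ are bounded, and
there is $\tau>0$, independent of the noise signal, with
$t_{i+1}-t_i\ge\tau$ for all $i$.
\end{corollary}

\begin{proof}
In case (b), $\q$ is bounded and Lipschitz on $Y$, and $S$ is bounded and
Lipschitz on compact subintervals of $(-1,0)$. So by \eqref{eq:half}, $L_i$
is finite, and it is bounded as long as $d_i$ is bounded away from zero.

In both cases \eqref{eq:half} gives (T1). Let $d_*:=1/(1+e^E)$. On
$[t_i,t_{i+1}]$ the margin is at least $d_i$ if $d_i<d_*$, by
Lemma~\ref{lem:inward}, and at least $d_*/2$ otherwise, by
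\eqref{eq:half}. By induction it never falls below $\min(d_0,d_*/2)$. Hence
$\epsilon(t)$ and $\hat\uu(t)$ are bounded, $\|\dot\x\|_\infty\le M$ for
some $M\ge1$, and $\delta_i\ge\delta$ for some $\delta>0$. None of these
bounds depends on the noise signal. This gives (T2), and \eqref{eq:exit}
gives $t_{i+1}-t_i\ge\delta/M$.
\end{proof}

A similar two-case induction on the margin is used in
\cite[Theorem~8]{euler} for Euler iterates of a funnel-controlled system.

\section{Conclusion}
\label{sec:conclusion}

We have reproved the main theorem of \cite{lmbd} from two observations: the
triggering rule itself keeps the solution in the funnel, and near the
boundary the boxes are so small that the held input points inward. Under
Assumptions \ref{ass:system}--\ref{ass:opt}, the task is satisfied for all
thresholds obeying (T1) and (T2), with no tolerance on the input error. The
constant $E$ is obtained by compactness, so the argument gives no numerical
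value for the input bound or for the minimum inter-event time.

\end{document}
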